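# A Near-Gap-Free Generation Map with Optimal Input Size for Heterogeneous DAG Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned schedulers for directed acyclic graphs (DAGs) pass the output of a network to a generation map, which turns it into a schedule. The standard gap-free maps cover all feasible task orders, and so take $\Omega(\log n)$ bits per task on $n$ tasks. We determine how much of this is needed. For maps that react only to readiness and completion events, a relative optimality gap of $\varepsilon$ requires, and can be achieved with,
$$\Theta\big(\log(FD/\varepsilon)+\log\log W\big)$$
bits per task. Here $F$ is the number of pools available to a task, $D$ is the number of distinct demand vectors on a pool, and $W$ is the number of tasks that can run at once. The bound does not otherwise depend on the number of tasks, the graph, or the processing times. One parameter-free map with seven actions attains it. On a fixed cluster, a search space of size $2^{O(n\log(1/\varepsilon))}$ therefore contains a $(1+\varepsilon)$-optimal schedule for every DAG. In contrast, zero gap requires $n^{\Omega(n)}$ inputs, and greedy skip-extended list scheduling requires that many even for gap $1/6$. All bounds are unconditional.

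## I. Introduction

Query engines, compilers and cluster managers must place dependent tasks on resource pools that differ in speed and capacity. Neural schedulers divide this work in two [3], [4]. A network examines the instance and produces scores or actions. A simple generation map then simulates the pools and starts tasks as they become ready. The map fixes the space in which learning takes place.

The usual map is list scheduling [2]. Zhou et al. [1] show that it can miss every optimal schedule, and they call the resulting loss a generation-induced optimality gap. They prove that the gap vanishes if a map covers every feasible task order and realizes each order optimally. They also design a skip-extended map that removes the gap within a single network pass.

Order covering has a price. There can be $n!$ orders, so the information that the network must supply for each task grows with the workload. The experiments in [1] also show that an unconstrained enlargement of the reachable set slows training. This leaves a basic question: how small can the input of a generation map be if its gap must be small on every instance?

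We answer this question for event-driven maps, a class that contains list scheduling, serial generation and the skip-extended map. We make three contributions.

(1) *Lower bounds on input size.* Zero gap requires $\Omega(\log n)$ bits per task, already on two identical machines. A small relative gap $\varepsilon$ requires $\Omega(\log(FD/\varepsilon)+\log\log W)$ bits per task (Theorem 1). The greedy score-driven map of [1] needs $\Omega(\log n)$ bits per task even for a constant gap, however its scores are compressed (Proposition 2).

(2) *A map that meets the lower bounds.* We give a stack-based map with seven actions and near-linear running time. For every instance, some word of length $O(n(\log(FD/\varepsilon)+\log\log W))$ yields a $(1+\varepsilon)$-optimal schedule (Theorem 2). This holds for the makespan and for every other monotone symmetric norm of the completion times.

(3) *Consequences for standard environments.* The resulting bounds are listed below. Precedence constraints and processing times are arbitrary in every row.

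| Environment | Bits per task for relative gap $\varepsilon$ |
|---|---|
| Fixed heterogeneous cluster with nonzero integer demand vectors | $O(\log(1/\varepsilon))$, tight on two machines |
| $m$ identical machines | $O(\log(1/\varepsilon)+\log\log m)$ |
| $m$ dedicated machines (the upper bound covers job shops) | $\Theta(\log(1/\varepsilon)+\log\log m)$ |
| General model of [1] | $\Theta(\log(FD/\varepsilon)+\log\log W)$ |

Like the gap theorems of [1], these results concern what a map can represent. We do not claim that a particular training method finds the good inputs.

### A. Related Work

The reachable sets of serial and parallel generation are classical [5], and [1] analyzes them for heterogeneous pools. Some learned schedulers keep the action space small by exposing only a few waiting jobs [6], without a guarantee on the gap. Bampis et al. [7] ask which noisy encodings of a schedule allow exact recovery. Their positive results use a full ordering of the jobs.

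Input size corresponds to advice complexity in online computation [8], [9]. The closest scheduling results concern independent jobs on identical machines. Renault, Rosén and van Stee [10] obtain ratio $1+\varepsilon$ with $O(\varepsilon^{-1}\log\varepsilon^{-1})$ bits per job, and Dohrau [11] obtains it with sublinear total advice. A special case of the job shop is treated in [8]. Adamaszek et al. [12] separate near-optimal from optimal advice for reordering buffers.

When tasks are revealed as they become ready and there is no advice, Das and Sun [13] prove that the best ratio for one resource is $\Theta(\log n)$. Lassota et al. [14] study predictions for weighted completion time under such online precedence constraints. We know of no earlier event-driven map that achieves ratio $1+\varepsilon$ on general DAGs with $o(\log n)$ bits per task.

Several ingredients have earlier sources. Our queue refines buckets lazily, as do hierarchical timing wheels [15] and ladder queues [16]. Like the soft heap [17], it gives up exact order to avoid the cost of sorting. Our analysis shows that a small surplus of service lets it meet every deadline. Moving tasks into one another's slots is related to linear grouping [18], and the rounding of lengths and start times is standard [19]. Two of our lower bounds are string-guessing arguments [20]. A third uses tasks at many time scales, an idea found in [13] and [21].

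### B. Organization

Section II defines the problem and event-driven maps. Section III proves the lower bounds. Section IV presents the stack map and proves the matching upper bound. Section V concludes.

## II. Preliminaries

### A. Heterogeneous Scheduling Problem

We use the model of [1]. An instance has a DAG $(V,E)$ on $n$ tasks and a set of pools. Task $v$ has a nonnegative demand vector $\rho(v)$, and pool $c$ has a capacity vector $\lambda(c)$. Each task has a nonempty list of *admissible* pools, namely the compatible pools on which it fits. On each of them it has an arbitrary positive processing time.

A schedule gives each task a start time $s_v\ge0$ and an admissible pool $c(v)$. We write $p_v$ for the resulting processing time, $C_v=s_v+p_v$ for the completion time, and $\bar C=\frac1n\sum_vC_v$. The task runs during $[s_v,C_v)$. The schedule is feasible if $C_u\le s_v$ for all $(u,v)\in E$ and no capacity is ever exceeded. Its makespan is $\max_vC_v$, and OPT is the least makespan of a feasible schedule.

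An instance has *parameters* $(F,D,W)$ if:

- each task has at most $F$ admissible pools;
- the tasks admissible on any one pool have at most $D$ distinct demand vectors;
- at most $W$ tasks run simultaneously in any feasible schedule.

These are upper bounds, and we always take $W\ge4$. The symbol $\log$ denotes the base-two logarithm.

### B. Event-Driven Generation Maps

The *static data* of an instance are its tasks, pools, demands, capacities and admissible lists. A task becomes *ready* when all its predecessors have completed. An *event* is a task becoming ready or completing, together with the time at which this happens.

**Definition 1 (Event-driven map).** A generation map takes an instance and an input and returns a feasible schedule. It is *event-driven* if:

1. its set of inputs depends only on the static data;
2. the tasks it starts at time $\tau$, and their pools, are determined by $\tau$, the input, the static data, and the events up to and including $\tau$.

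Its *relative gap* on an instance is at most $\varepsilon$ if some input yields makespan at most $(1+\varepsilon)\mathrm{OPT}$. It uses $b$ *bits per task* if it has at most $2^{bn}$ inputs.

The network that chooses the input may inspect the whole instance. Only the map is restricted. Some restriction is necessary, since an unrestricted map could solve the instance with no input at all.

List scheduling and the skip-extended map of [1] are event-driven. So is serial generation, provided it finishes the remaining tasks one at a time when an infeasible order blocks it.

## III. Input Size and Optimality Gaps

### A. A Counting Principle

An event-driven map learns about the instance while it runs, so one input can produce many different schedules. The following principle accounts for this.

Fix $\varepsilon$ and a family $\mathcal F$ of instances with the same static data. Call a schedule *good* for an instance if it is feasible and has makespan at most $(1+\varepsilon)\mathrm{OPT}$. A *rule* takes a time $\tau$ and the starts made strictly before $\tau$, and returns a list of the events up to $\tau$. An instance and a schedule *obey* the rule if this list is correct for every $\tau$.

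**Proposition 1 (Counting principle).** Suppose each pair of an instance in $\mathcal F$ and a good schedule can be given one of $N$ labels, so that

1. the label determines a rule that the pair obeys;
2. the label and the schedule determine the instance.

Then every event-driven map with relative gap at most $\varepsilon$ on $\mathcal F$ has at least $|\mathcal F|/N$ inputs.

*Proof.* Suppose one input yields good schedules with the same label on two instances. If the schedules differ, let $\tau$ be the first time at which they make different starts. They agree before $\tau$, so the common rule gives them the same events up to $\tau$. By Definition 1 they make the same starts at $\tau$, a contradiction. Hence the schedules are equal, and so are the instances. Each input therefore succeeds on at most $N$ instances. ∎

### B. Lower Bounds for Event-Driven Maps

A *dedicated machine* is a pool that runs one task at a time and whose tasks are admissible nowhere else.

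**Theorem 1.** There are absolute constants $c_1,c_2>0$ with the following property. Let $0\le\varepsilon\le1/6$, and let an event-driven map have relative gap at most $\varepsilon$ on all instances with parameters $(F,D,W)$. Then each of the following is, for infinitely many $n$, a lower bound on its number of bits per task:

1. $c_1\log(1/\varepsilon)-c_2$ if $\varepsilon>0$, and $c_1\log n-c_2$ if $\varepsilon=0$;
2. $c_1\log\log W-c_2$;
3. $c_1\log D-c_2$;
4. $c_1\log F-c_2$.

Statements 1–3 hold even if the map is also given all processing times.

*Proof.* We apply Proposition 1 to four families. Within each of the first three, the instances differ only in their edges.

**(1) Accuracy.** There are $n=2k+1$ unit tasks: sources $a_1,\dots,a_k$ and a chain $b_1\to\dots\to b_{k+1}$. A permutation $\pi$ adds the edges $a_{\pi(i)}\to b_{i+1}$. The tasks have unit demand and share one pool of capacity two. (One dedicated machine for the sources and one for the chain work equally well.) Running $a_{\pi(i)}$ alongside $b_i$ gives $\mathrm{OPT}=k+1$.

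Put $\Delta=\varepsilon(k+1)$. In a good schedule, let $r_i$ be the rank of $a_{\pi(i)}$ among the $a$-tasks by completion time, with ties broken by index. Use the permutation $r$ as the label. Task $b_{i+1}$ becomes ready exactly when $b_i$ and at least $r_i$ of the $a$-tasks have completed, which gives a rule. The label and the schedule determine $\pi$.

Task $b_{i+1}$ must start by time $i+\Delta$. At least $i+r_i$ tasks have completed by then, so $r_i\le i+2\Delta$. Once $r_1,\dots,r_{i-1}$ are chosen, at most $2\Delta+1$ values remain for $r_i$. The map therefore has at least
$$\frac{k!}{(2\Delta+1)^k}$$
inputs. This equals $k!$ when $\varepsilon=0$. When $\varepsilon>0$ and $k\ge1/\varepsilon$, it is at least $(5e\varepsilon)^{-k}$.

**(2) Concurrency.** The idea is that small delays at different time scales add up, so at many scales the map must find an exact order.

*a) Construction.* Fix $s\ge3$, put $K=4s$, and let $H$ be a positive multiple of $s^K$. All pools are dedicated machines. One of them runs a *clock*, which is a chain $z_1\to\dots\to z_{H+1}$ of unit tasks. We treat $z_0$ as completing at time $0$.

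For each level $k=1,\dots,K$, put $p=s^{k-1}$ and add $p$ machines. Cut $\{1,\dots,H\}$ into *windows* $\{t+1,\dots,t+sp\}$, and cut each window into $s$ *segments* of length $p$. For each window and each machine of its level, add a *gadget* on that machine. A gadget has its own permutation $\pi$ of $\{1,\dots,s\}$ and consists of:

- $s$ long tasks of length $p$, all following $z_t$;
- $s$ checks of length $1/20$, where check $i$ follows $z_{t+ip}$ and long task $\pi(i)$, and precedes $z_{t+ip+1}$.

The family consists of all choices of the permutations. There are at most $s^K$ machines, and $n=H+1+2HK\le3HK$.

To bound OPT, leave a pause of $1/20$ after each of $z_1,\dots,z_H$ and run the checks in these pauses. Run long task $\pi(i)$ alongside segment $i$ of its window. This gives $\mathrm{OPT}\le1.05H+1$. A good schedule thus has makespan at most $H+1+H/4$.

*b) Delays.* Fix a good schedule. Call a window *clean* if each of its gadgets runs its long tasks in the order given by its permutation.

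Stage $i$ of a gadget is the time from the end of check $i-1$ to the start of check $i$. Stage 1 begins at the end of $z_t$. Each long task runs within one stage, and task $\pi(i)$ runs in one of the first $i$ stages. If no stage contains two long tasks, their order must be $\pi$.

Call segment $i$ of a window *delayed* if stage $i$ of some gadget of the window contains two long tasks. Every unclean window has a delayed segment. For such a segment, the interval from the end of $z_{t+(i-1)p}$ to the start of $z_{t+ip+1}$ has length at least $2p$. The clock is idle for at least $p$ within it.

Any two segments are nested or disjoint. The maximal delayed segments are therefore disjoint, and each instant lies in at most two of their intervals. Since the clock is idle for at most $H/4$ in total, the delayed segments cover at most $H/2$ indices.

*c) Many windows are clean.* Choose a uniform index in $\{1,\dots,H\}$ by descending through the levels from $K$ to $1$. At each unclean window, the chosen segment is delayed with conditional probability at least $1/s$. The probability of meeting at least $K/2$ unclean windows and no delayed segment is thus at most $(1-1/s)^{2s}\le e^{-2}$.

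With probability at least $1/2-e^{-2}>1/3$, the index therefore lies in at least $K/2$ clean windows. The clean windows have total length at least $HK/6$. A window of length $sp$ has $p$ gadgets, so the clean windows contain at least $HK/(6s)$ gadgets.

*d) Counting.* The label lists the clean windows and the permutations of all gadgets in the other windows. In a clean window, check $i$ becomes ready exactly when $z_{t+ip}$ and $i$ long tasks of its gadget have completed. So the label determines a rule, and the schedule reveals the missing permutations.

There are at most $H$ windows, and hence at most $2^H|\mathcal F|(s!)^{-HK/(6s)}$ labels. The logarithm of the number of inputs is at least
$$\frac{HK}{6}\log\frac se-H\ \ge\ \frac n{18}\log\frac se-n .$$
Take the largest $s$ with $s^{4s}\le W$. Then $\log s\ge\frac12\log\log W-O(1)$. If this $s$ is less than $3$, then $W$ is bounded and the statement is trivial.

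**(3) Demands.** We may assume $D\ge3$. Put $d=\lfloor(D-1)/2\rfloor$, and let $k$ be a multiple of $d$. The first pool has capacity $(2d+1,2d+1)$. For each type $i\in\{1,\dots,d\}$ it has:

- $k/d$ long tasks of length $2$ and demand $(i,2d+1-i)$;
- $k/d$ short tasks of length $1$ and demand $(2d+1-i,i)$.

It also has $k$ unit-length barriers that use its full capacity. Two long tasks cannot overlap, and a long task can overlap a short one only if their types agree. A second pool runs unit tasks $z_1,\dots,z_k$. Each task is admissible only on its own pool, and $n=4k$.

The long tasks have no edges. The other tasks form a chain of $k$ triples: $z_j$, then the next short task of type $y_j$, then barrier $j$. The string $y$ is any string with $k/d$ occurrences of each type, so $|\mathcal F|=k!/((k/d)!)^d\ge(d/e)^k$. Starting a long task of type $y_j$ together with $z_j$ gives $\mathrm{OPT}=3k$.

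Round $j$ lasts from the end of barrier $j-1$, or from time $0$ if $j=1$, to the end of barrier $j$. It is a *hit* if its first long task has type $y_j$ and starts strictly before $z_j$ ends. Otherwise it is a *miss*.

A round containing $h$ long tasks lasts at least $1+\max(2,2h)$. A miss with $h=1$ lasts at least $4$, because its long task is disjoint from $z_j$ or from the short task. So every round lasts at least $2+h$, and every miss at least $3+h$. Each long task after the last barrier adds $2$. The makespan is therefore at least $3k$ plus the number of misses, and a good schedule has at most $k/2$ misses.

The label lists the misses and their types $y_j$. When $z_j$ ends, $y_j$ can be read from the label or from an earlier start. This gives a rule, and the label and the schedule determine $y$. There are at most $2^kd^{k/2}$ labels, so there are at least $(\sqrt d/(2e))^k$ inputs.

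**(4) Pools.** Take a chain of $n$ tasks with equal demands, each admissible on all of $F$ pools. Each task takes time $1$ on one of the pools and time $2$ on the others, which gives $F^n$ instances. A good schedule puts at most $n/6$ tasks on slow pools. The label lists these tasks and their fast pools. It determines how long each task runs, and with the schedule it determines the instance. There are at most $2^nF^{n/6}$ labels, so there are at least $(F^{5/6}/2)^n$ inputs. ∎

### C. Input Size of the Skip-Extended Map

Theorem 1 leaves room for a constant number of bits per task on a small cluster. We next show that the score-driven map of [1, Algorithm 2] cannot achieve this.

In its greedy mode, each task–pool pair has a fixed score. The skip action advances time to the next completion, and its score strictly decreases with the number of decisions made. Each decision takes the available action with the highest score. Skip is unavailable only when no task is running.

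**Proposition 2 (Scores cannot be compressed).** Consider one pool of capacity two and demands in $\{1,2\}$. Let a collection of settings of the scores and skip parameters be chosen independently of the edges. If greedy mode has relative gap at most $1/6$ over this collection, then the collection has $n^{\Omega(n)}$ members for infinitely many $n$.

*Proof.* A gadget consists of a task $a$ and a chain $d\to h\to b$. Tasks $a,b$ have length $4$, and $d,h$ have length $1$. Task $h$ has demand $2$, and the others have demand $1$. Place $R=n/4$ gadgets in series, in any of the $R!$ orders, so that all tasks of a gadget precede all tasks of the next.

A gadget can be finished in time $6$, so $\mathrm{OPT}=6R$. It takes at least $9$ unless $a$ and $b$ overlap. Hence they overlap in at least $2R/3$ gadgets of a good schedule.

In such a gadget, $a$ starts after $h$ ends. Just after $d$ is dispatched, the only available actions are $a$ and skip, and skip must be chosen. At that decision, the score of $a$ is at most the skip score.

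After $h$ ends, $a$ and $b$ must be dispatched at consecutive decisions. The first scores at least as high as the second, and the second at least as high as skip. So at the second decision, the score of $a$ is at least the skip score.

Since the skip score strictly decreases, these gadgets occur in strictly decreasing order of the scores of their tasks $a$. One setting can therefore succeed on at most a fraction $2^R/\lceil2R/3\rceil!$ of the orders. ∎

## IV. Stack-Based Generation

### A. Overview: Replacing Exact Order by Spare Slots

To replay a given schedule exactly, a map must sort the ready tasks by their start times. We avoid most of this sorting. Tasks with the same pool, the same demand and nearly the same length can use one another's time slots, provided that none starts late. A few spare slots let the map run ahead of the given schedule, and while it is ahead a rough order is enough.

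There are two difficulties. First, starting a task early changes when its successors become ready. The ordering scheme must therefore work for every arrival pattern, which we achieve in Section IV-C. Second, inserting a spare slot delays all pools. The pools must therefore share these delays, which we arrange in Section IV-D. Section IV-E combines the two constructions.

### B. The Stack Map

The input of the stack map is a word over seven actions. In the single-pass regime the word is cut into $n$ equal pieces, and the network outputs one piece per task.

**Algorithm 1: The stack map.**

The map keeps a current time, a current pool, a binary register $\alpha$, a list of notices, and a working stack called the *desk*. Each pool has one stack for every binary address. Initially the stacks are empty, and the notices announce the source tasks in index order.

| Action | Effect |
|---|---|
| `0`, `1` | Append the bit to $\alpha$. |
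| `skip` | Advance to the next completion time and release the resources of the tasks that complete. Append a notice for each new event, in index order. |
| `read` | Remove the first notice. If it is a completion, select the pool where it occurred. If it announces a ready task, select that task's admissible pool number $\alpha$ and put the task on the desk. |
| `push` | Move the top of the desk to stack $\alpha$ of the current pool. |
| `pop` | Move the top of stack $\alpha$ of the current pool to the desk. |
| `run` | Remove the top of the desk and start it on the current pool. |

The last five actions clear the register. An action that is impossible, or that would violate a constraint, has no other effect. When the word ends, the map waits for the running tasks. It then runs any remaining tasks one at a time, always taking the ready task of least index on its first admissible pool.

Every word yields a feasible schedule, and the map is event-driven. With a heap of completion times and a trie of addresses, its running time is near-linear in the sizes of the word and the instance.

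We use tuples of nonnegative integers as addresses. Each entry $z$ is written in a self-delimiting code of length $O(\log(z+2))$.

### C. A Lazy Queue That Meets Every Deadline

Fix an integer $q\ge1$ and consider steps $1,\dots,K$. Items arrive between steps, and their arrivals may depend on the earlier behavior of the queue. Each item has a distinct key in $\{1,\dots,K\}$, and we identify it with its key. Item $t$ arrives before step $t$ and must be served by step $t$. Some keys may never arrive.

Step $t$ allows one *regular* service if $t$ is an item, even if that item has already been served. It also allows one *extra* service if $q$ divides $t$. A *move* is a push or a pop.

The queue keeps intervals of keys called *cells*. The root cell contains all keys and has depth $0$. A *frame* on a cell $I$ is a subinterval of $I$, cut into cells whose depth is one more than that of $I$. The depth of a frame is the depth of its cells. Each cell has a stack, addressed by its depth and its position in its frame. Every pending item, including a new arrival, is kept on the stack of the deepest cell that contains it.

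**Algorithm 2: Step $t$ of the lazy queue.**

1. While item $t$ is pending and lies on a stack with $s\ge2$ items, do the following.
   - Let $I$ be the cell of that stack, and put $w=\lceil s/(8q)\rceil$.
   - Create the frame $I\cap[t,t+8q^2w)$. Cut it from the left into cells of $w$ keys, of which the last may be shorter.
   - *Scan* the $s$ items: pop them all, and push each onto the stack of the deepest cell that now contains it.
2. For each allowed service, if any item is pending, serve the top item of the stack that holds the smallest pending key.
3. Delete every frame whose last key is $t$.

**Proposition 3 (Lazy queue).** Algorithm 2 serves every item $t$ by step $t$. If there are $N$ items, it makes at most $8N$ moves, and their addresses have total length $O(N\log(2q))$.

*Proof.* *a) Deadlines.* The loop ends because $w<s$. If item $t$ is pending after the loop, it is alone on its stack. By induction it is the smallest pending key, so it is served. In particular, a frame is empty when it is deleted.

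During step $t$, every existing frame contains $t$. The frames are therefore nested, with at most one at each depth, and addresses are unambiguous. It also follows that the keys at least $t$ with a given deepest cell form an interval.

*b) Running ahead.* We use the following fact twice.

(∗) If an item $y$ stays on the stack of a cell $I$ through all services of steps $a,\dots,b$, then these steps serve at least $\lfloor(b-a+1)/q\rfloor$ items with keys in $(b,\max I]$.

Since $y$ is pending, every allowed service is performed. By the interval property in a), each service takes an item from the stack of $I$ or an item smaller than $y$. A served item with key at most $b$ has its key in $[a,b]$. The number of items in $[a,b]$ equals the number of regular services. So the served items beyond $b$ are at least as many as the extra services, which proves (∗).

*c) Number of scans.* Let $A_j$ and $Y_j$ count the arrivals and services at depth $j$. Let $X_j$ count the items scanned when frames of depth $j$ are created, with $X_0=0$. We claim that
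$$X_j\le A_{j-1}+\tfrac14X_{j-1}+Y_{j-1}\qquad(j\ge1).\tag{1}$$

An item scanned from a cell of depth $j-1$ was last pushed there in one of three ways:

- on arrival;
- by the scan that created the cell;
- by the previous scan of the same cell, which put it back.

The first case contributes at most $A_{j-1}$.

For the second case, consider a frame created in step $a$ by scanning $s$ items. Suppose one of these items, $y$, is put in a cell $I$ of the frame and is next scanned in step $t$. Then $t\in I$ and $w\ge2$. If $t>a$, apply (∗) to steps $a,\dots,t-1$. At most $w-1$ keys other than $y$ lie in $[t,\max I]$, so $\lfloor(t-a)/q\rfloor\le w-1$.

Thus $t<a+qw$, which also holds if $t=a$. So $I$ is among the first $q$ cells of the frame, and these contain at most $qw$ keys. Since $w\ge2$, we have $w\le s/(4q)$. At most $s/4$ of the $s$ items are of this kind, and the second case contributes at most $X_{j-1}/4$.

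For the third case, suppose a scan of $s$ items puts some item back on the stack of $I$. That item lies beyond the new frame. So the frame has its full length $8q^2w\ge qs$, and the item is not scanned again while the frame exists. If it is scanned later, (∗) applies to all steps of the frame. At least $s$ items of $I$ beyond the frame are then served during these steps, all from the stack of $I$.

Charge the at most $s$ returned items to these services. Frames of equal depth have disjoint lifetimes, so the third case contributes at most $Y_{j-1}$. This proves (1).

Summing (1) gives $\sum_jX_j\le8N/3$. The number of moves is $2N+2\sum_jX_j\le8N$.

*d) Address lengths.* An address at depth $j$ has length $O(\log(2q)+\omega_j)$, where $\omega_j=\log(j+2)$. An item served at depth $j$ lies in $j$ frames. A frame created by scanning $s$ items has at most $8q^2s$ keys. Therefore
$$\sum_jjY_j\le8q^2\sum_jX_j\le22q^2N,$$
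and Jensen's inequality gives $\sum_j\omega_jY_j\le N\log(22q^2+2)$.

The depth of a pending item never decreases, so $\sum_j\omega_jA_j\le\sum_j\omega_jY_j$. Finally, multiply (1) by $\omega_j$, use $\omega_j\le2\omega_{j-1}$, and sum over $j$. This gives
$$\sum_j\omega_jX_j\le4\sum_j\omega_j(A_j+Y_j)=O(N\log(2q)).\qquad∎$$

### D. Templates with Spare Slots

Fix an instance with parameters $(F,D,W)$, a feasible schedule $x$, and $0<\varepsilon\le1/2$. The symbols $s_v,p_v,C_v,c(v)$ refer to $x$. Put
$$\gamma=1/\lceil8/\varepsilon\rceil,\qquad\eta=\gamma\bar C/n .$$

**Definition 2 (Template).** A *slot* has a pool, a demand vector, and a half-open time interval during which it is active. A *template* is a finite collection of slots such that:

- (T1) the slots active on a pool at any time fit within its capacity;
- (T2) each task $v$ owns a distinct slot $\sigma_v$ on pool $c(v)$, with demand $\rho(v)$ and length at least $p_v$;
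- (T3) for each $(u,v)\in E$, slot $\sigma_u$ ends no later than $\sigma_v$ starts.

**Rounding.** Number the tasks $1,\dots,n$ by start time, and let
$$J_v=[\,s_v+(v-1)\eta,\ C_v+v\eta\,).$$
This interval has length $p_v+\eta$. If $C_u\le s_v$, then $u<v$, so $J_u$ ends no later than $J_v$ starts. Define
$$k_v=\lfloor\log(1+p_v/\eta)\rfloor,\qquad g_v=\gamma\eta2^{k_v},\qquad a_v=\lceil(p_v+\eta)/g_v\rceil .$$
Then $1/\gamma\le a_v\le2/\gamma$ and $g_v\le\gamma|J_v|$. Let $\sigma_v$ start at the first multiple of $g_v$ in the scaled interval $(1+2\gamma)J_v$, and give it length $a_vg_v$. The two roundings add less than $2g_v$, so $\sigma_v$ lies inside the scaled interval.

Properties (T2) and (T3) follow. If several slots are active together, their tasks overlap pairwise in $x$, and hence all run at a common time in $x$. So (T1) holds, and at most $W$ slots are ever active together. Slot $\sigma_v$ ends by
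$$(1+2\gamma)(C_v+\gamma\bar C).\tag{2}$$

**Streams and blocks.** The *class* of $\sigma_v$ is $(k_v,a_v)$. Slots of one class have the same length and start on the same grid. We organize the slots as follows.

- A *group* consists of all slots with a given class and start time.
- A *batch* consists of all slots in a group with a given pool and demand.
- A *stream* consists of all batches with a given pool, demand, class and value of $\nu=\lfloor\log(\text{batch size})\rfloor$, in order of start time.

For class $(k,a)$, put
$$\Lambda=\frac{4(k+1)^2}{\gamma^2},\qquad M=\Lambda a,\qquad y=\lceil2\ln(eM^2W)\rceil,\qquad Q=M(y+1).$$
Cut each stream of this class into *blocks* of $Q$ consecutive batches. The last block may be shorter. A block with $Q$ batches is *full*.

**Proposition 4 (Spare batches).** The groups can be delayed, and unowned batches added, so that the result is a template. Its batches can be listed by nondecreasing start time so that:

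1. every original start time grows by a factor of at most $1+\gamma$, and each stream keeps its order;
2. every full block has a *spare batch*, which is a copy of one of its batches, listed after that batch and before the next block of the stream.

*Proof.* We use the Lovász local lemma [22, Corollary 5.1.2]. It states that if each of finitely many events has probability at most $p$ and is mutually independent of all but at most $d$ others, and $ep(d+1)\le1$, then with positive probability none occurs.

*a) Choosing common times.* Fix a class with slot length $\ell$. Cut its grid into periods of $M$ consecutive points, so that each period lasts $\Lambda\ell$. In every period except the first, mark one point uniformly and independently.

A full block has $Q$ distinct start times, of which at least $My$ lie outside the first period. If $m_i$ of them lie in period $i$, the probability that none is marked is $\prod_{i\ge2}(1-m_i/M)\le e^{-y}$.

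This event depends on at most $Q$ periods. Each period contains the start times of at most $MW$ batches of the class. So we may take $d+1=QMW$. Since $y\ge3$,
$$e\cdot e^{-y}\cdot QMW=eM^2W(y+1)e^{-y}\le(y+1)e^{-y/2}\le1 .$$
For each class, fix marks such that every full block has a marked start time.

*b) Inserting copies.* List all groups by start time. Process in turn each group whose original start time is marked for its class. Suppose it currently occupies $[\tau,\tau+\ell)$. Insert a copy on $[\tau+\ell,\tau+2\ell)$ immediately after it in the list, and delay all later groups by $\ell$.

The list stays sorted, and (T2) and (T3) are preserved. To check (T1), consider a time $t$. If $t<\tau+\ell$, every slot active at $t$ was active at $t$ before the insertion. If $t\ge\tau+\ell$, the copied group has ended, and each active slot is an earlier-listed slot, a new copy, or a delayed slot. Replace each new copy by its original. We obtain distinct slots that were all active at $t-\ell$ before the insertion. So (T1) is preserved.

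Every full block now has a copy of one of its batches in the required position. Keep one such copy for each full block and discard the others.

*c) Total delay.* A class has at most $S/(\Lambda\ell)$ marks in $[0,S]$, and each causes a delay of at most $\ell$. For each $k$ there are at most $2/\gamma$ classes. A group with original start time $S$ is therefore delayed by at most
$$S\cdot\frac2\gamma\sum_{k\ge0}\frac{\gamma^2}{4(k+1)^2}\le\gamma S.\qquad∎$$

### E. From Templates to Short Words

**Theorem 2.** Let an instance have parameters $(F,D,W)$, and let $x$ be any feasible schedule, with completion times $C_v$.

1. For every $0<\varepsilon\le1/2$, there is a word of length
$$O\big(n(\log(FD/\varepsilon)+\log\log W)\big)$$
on which the stack map completes every task $v$ by time $C_v+\frac\varepsilon2(C_v+\bar C)$.
2. There is a word of length $O(n\log(2nF))$ on which it completes every task $v$ by time $C_v$.

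The implied constants are absolute.

*Proof.* Take the template and list from Proposition 4, and regard each spare batch as part of its block. In each stream, number the owned slots $1,2,\dots$ in list order. The number of $\sigma_v$ is the key of $v$. Each stream has a lazy queue with $q=2Q$.

We write the word while simulating the map. The template and the keys are known only to the writer. The map just executes the resulting actions.

*a) Writing the word.* Read the notices in order, and skip only when none remains. Tasks will be *assigned* to batches, and blocks will be *opened*, as follows.

When the notice for a ready task $v$ is read, select pool $c(v)$. If the block of $\sigma_v$ has already been opened, assign $v$ to the batch of $\sigma_v$. Otherwise insert $v$ into the queue of its stream.

After each notice, repeat the following on the selected pool for as long as it has unprocessed batches.

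1. Let $B$ be its first unprocessed batch in the list. Open the block of $B$ if this has not yet been done.
2. Test whether every owner of a slot in $B$ has been read, and whether the tasks assigned to $B$ fit together in the free capacity. If both hold, run these tasks and declare $B$ processed. Otherwise stop and go to the next notice.

To open a block, perform the steps of its queue for all its keys. Assign each served task whose key is in the block to its own batch. Assign the other served tasks to the remaining room in the block, while reserving every slot whose owner has not yet been read.

There is enough room. In the last block of a stream there are no other served tasks. Any other block is full and has fewer than $Q2^{\nu+1}=q2^\nu$ keys. It therefore allows at most $2^\nu$ extra services, and its spare batch has at least $2^\nu$ slots. The number of regular services allowed equals the number of its slots whose owners have been read.

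Each task inserted into a queue arrives before the step of its key, so Proposition 3 applies. We obtain two properties:

- no batch receives more tasks than it has slots;
- each task is assigned to its own batch or to a batch in an earlier block of its stream.

Assigned tasks wait on one stack per batch, addressed by the position of the batch within its block. A block is fully processed before the next block of its stream is opened. Hence $Q+1$ such stacks suffice for each stream.

*b) Timing.* We claim that every batch is processed by its start time in the template. Suppose not. Let $B$ be the first batch in the list that fails, with pool $c$ and start time $S$. Consider the state after all notices up to time $S$ have been handled. Then $B$ is the first unprocessed batch on $c$.

Let $v$ own a slot of $B$, and let $u$ be a predecessor of $v$. By (T3), the batch of $\sigma_u$ precedes $B$ and was processed on time. Task $u$ was run in that batch or an earlier one, so it completes by the end of $\sigma_u$, which is at most $S$. Thus every owner of $B$ has been read.

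Each task running on $c$ at time $S$ was run in an earlier batch $B'$, no later than the start of $B'$. Its processing time is at most the length of $B'$, so $B'$ is active at $S$. By (T1), the tasks assigned to $B$ fit alongside all running tasks.

Some notice has selected $c$, because the first batch on $c$ has owners and they have been read. After the last such notice, the loop stopped at $B$. Since then no task has been read for $c$, started on $c$, or completed on $c$. So the test on $B$ would have succeeded, a contradiction.

Every task $v$ therefore completes by the end of $\sigma_v$. By (2), Proposition 4 and $\gamma\le\varepsilon/8$, this time is at most
$$(1+\gamma)(1+2\gamma)(C_v+\gamma\bar C)\le C_v+\tfrac\varepsilon2(C_v+\bar C).$$

*c) Length.* The word has at most $2n$ reads, $n$ skips and $n$ runs. Selecting pools takes at most $n\lceil\log F\rceil$ bits.

Stacks are local to a pool. A stream is therefore named by its demand vector, among at most $D$, and by $k,a,\nu$. The rest of an address is either a queue address or the position of a batch, with one bit to tell them apart. We have $\nu\le\log W$ and
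$$\log q=O\big(\log(k+2)+\log(1/\varepsilon)+\log\log W\big).$$
Applying Proposition 3 to each stream bounds the total length by
$$O\Big(n\log(FD/\varepsilon)+n\log\log W+\sum_v\log(k_v+2)\Big).\tag{3}$$

It remains to bound the last sum. Put $\theta_v=1+C_v/\bar C$ and $\mu_v=np_v\bar C/(C_v+\bar C)^2$. The mean of $\theta_v$ is $2$. At most $W$ tasks run at once in $x$, so
$$\frac1n\sum_v\mu_v\le\bar C\sum_v\int_{s_v}^{C_v}\frac{d\tau}{(\tau+\bar C)^2}\le\bar CW\int_0^\infty\frac{d\tau}{(\tau+\bar C)^2}=W .$$
Moreover,
$$2^{k_v}\le1+p_v/\eta=1+\mu_v\theta_v^2/\gamma\le(1+\mu_v)\theta_v^2/\gamma .$$
By Jensen's inequality, the mean of $k_v$ is at most $\log(4(1+W)/\gamma)$. A second application shows that the mean of $\log(k_v+2)$ is $O(\log\log W+\log(1/\varepsilon))$. With (3), this proves statement 1.

*d) The exact case.* Use $x$ itself as the template, with each task forming its own batch. When a task is read, assign it to that batch and push it onto the stack addressed by its index. Process the batches as in a). The argument in b) applies unchanged, and each task costs $O(\log(2nF))$ actions. ∎

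**Corollary 1 (Optimal input size).** There is an absolute constant $\varepsilon_0>0$ such that the following holds for all $F,D\ge1$, $W\ge4$ and $0<\varepsilon\le\varepsilon_0$. Among event-driven maps with relative gap at most $\varepsilon$ on all instances with parameters $(F,D,W)$, the optimal worst-case number of bits per task is
$$\Theta\big(\log(FD/\varepsilon)+\log\log W\big).$$
The stack map attains this bound. Its same set of inputs contains a $(1+\varepsilon)$-optimal one for every monotone symmetric norm of the completion times.

*Proof.* Let $\|\cdot\|$ be such a norm; the makespan is one example. The vector $(\bar C,\dots,\bar C)$ is the average of the cyclic shifts of $C=(C_v)_v$, so its norm is at most $\|C\|$. Theorem 2, applied to an optimal schedule, thus gives a schedule of norm at most $(1+\varepsilon)\|C\|$. Pad all words with zeros to the length $L$ given by that theorem. There are then $7^L$ inputs, which proves the upper bound.

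For the lower bound, the largest of the four bounds in Theorem 1 is at least their average. The additive constant is absorbed when $\varepsilon_0$ is small enough. ∎

## V. Conclusion

We have determined, up to a constant factor, how many bits an event-driven generation map needs for a given small optimality gap. Zero gap costs as much as describing a task order. On a fixed cluster, any fixed positive gap can be reached with a constant number of bits per task, and the best worst-case gap decreases exponentially in that number. A single seven-action map achieves the whole trade-off.

Three questions remain. We do not know whether the term $\log\log W$ is necessary on a single pool. We also do not know whether $\log F$ is necessary for maps that are given the processing times. Finally, it remains to be tested whether the smaller input space makes a scheduler easier to train.
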